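# Capacity of Geometric Embeddings on Preferential Attachment Hierarchies: Boxes Attain the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Box, vector, hyperbolic and order embeddings are often compared on hierarchies, but worst-case bounds do not say which geometry suits a typical hierarchy with multiple parents. We study the transitive closure of Price's preferential attachment model, with fixed parameters $m\ge2$ and $c>0$ and $n\to\infty$ nodes. Let $\beta=(m-1)c/(m+c)$. With high probability, boxes represent this graph exactly in $n^{\beta/(1+2\beta)}$ dimensions with $O(\log n)$-bit floating-point endpoints, and no fixed decoder can use fewer bits per node, both up to polylogarithmic factors. Inner products and hyperbolic distances need polynomially more dimensions. We prove this for all $m,c$ at $n^{o(1)}$ bits per coordinate, and at unlimited precision when $\beta<1$. Zero-energy order embeddings need $n^{\beta/(1+\beta)+o(1)}$ dimensions. Finally, with polynomially fewer bits than boxes need, no fixed decoder beats one-dimensional boxes in F1 by more than $o(1)$.

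## 1 Introduction

Geometric embeddings are motivated by the belief that the right geometry stores a hierarchy in fewer parameters. Boratko et al. [5] tested this belief on several generative models of graphs. One was the transitive closure of Price's model of citation networks [17], in which every node has several parents. They also proved that boxes represent any DAG of maximum degree $\Delta$ in $O(\Delta\log n)$ dimensions. That theorem says nothing useful about this benchmark, where $\Delta=n-1$, and it does not compare geometries.

We carry out the comparison asymptotically. Put
$$\beta=\frac{(m-1)c}{m+c},\qquad \alpha=\frac{\beta}{1+2\beta},\qquad \nu=\frac{\beta}{1+\beta},\qquad \gamma_\omega=\frac{\nu(1+\nu)}{1+\nu+\omega\nu^2}.$$
Our contributions are the following exponents of $n$ for exact representation.

| Representation | Exponent | $m=c=2$ |
|---|---|---|
| Best possible encoding (bits per node) | $\alpha$ | $1/4$ |
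| Boxes (dimension, or bits per node) | $\alpha$ | $1/4$ |
| Vectors with real coordinates, if $\beta<1$ | at least $\gamma_3>\alpha$ | $\ge4/15$ |
| Vectors with $n^{o(1)}$-bit coordinates | at least $\gamma_2>\alpha$ | $\ge2/7$ |
| Zero-energy order embeddings | $\nu$ | $1/3$ |

We also show that F1 has a plateau: up to size $n^{\alpha-\varepsilon}$, no geometry asymptotically improves on a single box dimension.

## 2 Background

**Price's model.** Fix an integer $m\ge2$ and a real $c>0$. Nodes $1,\dots,n$ arrive in order, and each $v\ge2$ owns $m$ *links*. Each link in turn picks a *parent* $u<v$, with probability proportional to $c$ plus the number of earlier links that picked $u$. Parents may repeat. The transitive closure $T_n$ has an edge $(u,v)$ whenever $u$ is a proper ancestor of $v$.

**Embeddings.** For $u\ne v$, the three models declare an edge $(u,v)$ as follows.

- A *box embedding* [20] assigns axis-parallel boxes $B_v\subset\mathbb R^d$ and tests $P(u\mid v)=\mathrm{Vol}(B_u\cap B_v)/\mathrm{Vol}(B_v)>\tau$.
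- A *vector embedding* assigns $\phi(v),\phi'(v)\in\mathbb R^d$ and tests $\langle\phi(u),\phi'(v)\rangle>\tau$.
- A *zero-energy order embedding* [19] tests $\phi(u)\le\phi(v)$ coordinatewise.

**Arbitrary geometries.** A *model of size $b$* is a family of digraphs on $[n]$, fixed before $T_n$ is drawn, that induces at most $2^{b(|U|+|Q|)}$ edge sets on $U\times Q$ for all disjoint $U,Q$. Any fixed decoder reading $b$ bits per node gives such a model.

Warren's bound [21] says that $M$ polynomials of degree at most $D$ in $k$ variables realize at most $O(DM)^k$ sign vectors. Hence each embedding above, with real coordinates and $d\le n$, has size $O(d\log n)$. For boxes, one first fixes the order of the endpoints in each dimension.

**Notation.** A *polylog* is a fixed power of $\log n$. The symbol $\Lambda$ denotes a polylog that may change between uses, and $\lambda,\lambda'$ denote polylogs that we choose sufficiently large. We write $A\lesssim B$ for $A\le\Lambda B$, and $A\approx B$ for $A\lesssim B\lesssim A$. An event holds *w.h.p.* if it fails with probability $o(1)$, and *w.o.p.* if it fails with probability smaller than every power of $1/n$. We omit rounding.

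## 3 Representational Capacity

**Theorem 1 (Boxes are optimal).**

*(a) W.h.p., $T_n$ has a box embedding of dimension $\lesssim n^\alpha$ whose endpoints and threshold are $O(\log n)$-bit floating-point numbers.*

*(b) For some polylog $\Lambda$, a model of size at most $n^\alpha/\Lambda$ contains $T_n$ with probability $o(1)$.*

We reduce reachability to the intersection of two sets of about $n^\alpha$ nodes, and then to about $n^\alpha$ equality tests. Intersection volumes can count how many tests succeed. Inner products cannot match this.

**Theorem 2 (Vectors are polynomially worse).** *W.h.p., every vector embedding that agrees with $T_n$ on all pairs $u<v$ has dimension at least*

*(a) $n^{\gamma_2-o(1)}$, if its coordinates have $n^{o(1)}$ bits in a format fixed in advance;*

*(b) $n^{\gamma_3-o(1)}$, if its coordinates are arbitrary reals and $\beta<1$.*

Since $\gamma_\omega>\alpha$ exactly when $\omega\alpha<1$, both exponents exceed $\alpha$. The condition $\beta<1$ holds whenever $c\le1$ or $m=2$. It therefore covers Price's choice $c=1$ and all multi-parent settings of this model in [5]. Thresholding a hyperbolic distance amounts to thresholding a Lorentzian inner product in one more dimension, so the same proof applies to it, even if edge directions are supplied for free.

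**Theorem 3 (Containment).** *W.h.p., the least dimension of a zero-energy order embedding of $T_n$ is $n^{\nu+o(1)}$. The lower bound also holds for exact box containment, and for boxes that intersect exactly when their nodes are comparable.*

The last case includes the construction of [5]. Thus the saving in Theorem 1 comes from measuring how much boxes overlap.

For approximate representation, let $\mathrm{F1}(S)=2|S\cap T_n|/(|S|+|T_n|)$.

**Theorem 4 (Plateau).** *Fix $\varepsilon>0$ and a model of size at most $n^{\alpha-\varepsilon}$. W.h.p. there is a graph $S^*$ with a one-dimensional box embedding such that every $S$ in the model satisfies*
$$\mathrm{F1}(S)\le \mathrm{F1}(S^*)+n^{-\Omega(1)}\qquad\text{and}\qquad \mathrm{F1}(S)\le 1-1/\Lambda .$$

Complete proofs are in the appendices.

## 4 Related Work

**Embedding hierarchies.** Gokhale et al. [14] bound the vector dimension of reachability in terms of treewidth and cross-edges, and prove worst-case lower bounds. If every node has at most $k$ ancestors, $O(k)$ vector dimensions [1] or $O(k\log n)$ order dimensions [13] suffice. For $T_n$ these give exponent $\nu$, the best earlier bound we know. Theorem 1 improves it polynomially.

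**Labels and random graphs.** We use the 2-hop labels of Cohen et al. [8]. Worst-case reachability labels have $n/4+o(n)$ bits [4]. Zhang, Yu and Goel [22] study distance labels on Chung–Lu graphs and leave preferential attachment open. Janson and Lo [15] showed that the last node has order $n^\nu$ ancestors, and Lemma 1(a) is a crude uniform form of their analysis.

**Sign rank.** Theorem 2 is a sign-rank bound. By Theorem 1(a), it exceeds the number of bits per node needed to encode the graph, so counting parameters cannot prove it. Chattopadhyay and Mande [7] showed that equality tests can force large sign rank. Our proof borrows Forster's idea of rescaling [11], the leverage reweighting of [9], dual certificates from compressed sensing [6], and sample compression [16].

## 5 Conclusion and Limitations

On preferential attachment hierarchies, boxes attain the best possible exponent. Zero-energy order embeddings do not, and neither do vectors under the conditions of Theorem 2.

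The results are asymptotic and do not predict performance at the $2^{13}$ nodes used in [5]. Our boxes use exponentially separated scales, and we do not show that gradient descent finds them. The exact vector exponent, which is at most $\nu$, remains open.

## A Growth Estimates

From here on, a node counts as its own ancestor and descendant. We write $D(U)$ for the set of descendants of nodes in $U$.

Besides the Chernoff, Hoeffding and Bernstein bounds, we use two inequalities.

- *Freedman [12].* A martingale with increments bounded by $B$ and total conditional variance at most $V$ ever deviates by $t$ with probability at most $2e^{-t^2/(2V+2Bt)}$.
- *Matrix Chernoff [18].* A sum $S$ of independent positive semidefinite matrices, of order at most $n$ and norm at most $B$, satisfies $\|S\|\lesssim\|\mathbb ES\|+B$ w.o.p.

**Urn representation.** Among links owned by nodes above $j$ that pick a parent in $[j]$, the choice between $j$ and $[j-1]$ is a Pólya urn. This gives the following standard description [2]. Let $\psi_1=1$, and let $\psi_j\sim\mathrm{Beta}(c,(j-1)(m+c))$ be independent for $j\ge2$. Given $\psi$, all links are independent, and each parent of $v$ has law $\mu_{v-1}$, where
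$$\mu_s(j)=\psi_j\prod_{j<i\le s}(1-\psi_i),\qquad j\le s.$$
Conditioning $\mu_s$ on $[\sigma]$ gives $\mu_\sigma$.

Put $\theta=c/(m+c)$. The variables $j\psi_j$ have uniformly exponential tails. Both $\log(1+(m-1)\psi_j)-\beta/j$ and $\log(1-\psi_j)+\theta/j$ have mean and variance $O(j^{-2})$, so their series converge almost surely. Hence w.h.p., for all $j\le n$ and $1\le a\le b\le n$,
$$\psi_j\lesssim\frac1j,\qquad G(a,b):=\prod_{a<j\le b}(1+(m-1)\psi_j)\approx\Big(\frac ba\Big)^\beta,\qquad \mu_b([a])\approx\Big(\frac ab\Big)^\theta. \tag{1}$$
The last two estimates hold within a factor $1+o(1)$ when $a\ge\log n$. Unless stated otherwise, we condition on such a $\psi$.

**Exits.** An *exit of $v$ at level $\sigma$* is a link whose owner is an ancestor of $v$ above $\sigma$ and whose parent lies in $[\sigma]$. Let $X_\sigma(v)$ count these exits, and set $X_\sigma(v)=1$ for $v\le\sigma$.

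To *expose the graph above $\sigma$* is to reveal the links whose parents exceed $\sigma$. This determines all sets of exits at level $\sigma$. The parents of the exits remain independent samples from $\mu_\sigma$, independent of the graph on $[\sigma]$.

**Lemma 1.** *For a suitable polylog $\Lambda$, (a)–(c) hold w.o.p., simultaneously for all parameters.*

*(a) A node $v>\sigma$ has $\lesssim(v/\sigma)^\beta$ ancestors above $\sigma$. Hence $X_\sigma(v)\lesssim(v/\sigma)^\beta$, and every node has $\lesssim n^\nu$ ancestors.*

*(b) For $u\le s$, we have $\mu_s(D(u))\lesssim(s/u)^\beta/u$ and $|D(u)\cap[s]|\lesssim(s/u)^{1+\beta}$.*

*(c) Let $1\le(s/\sigma)^\beta\le\sigma/\Lambda$ and $z\sim\mu_s$. Both $X_\sigma(z)$ and the number of ancestors of $z$ in $(\sigma/2,\sigma]$ have mean $\gtrsim(s/\sigma)^\beta$.*

*(d) Fix $U\subseteq[\sigma]$ with $A=\mu_\sigma(U)\le1/(\Lambda G(\sigma,s))$. Consider the nodes that lie in $U$ or have an exit at level $\sigma$ with parent in $U$. Their $\mu_s$-measure is at least $AG(\sigma,s)/2$, except with probability $2e^{-A\sigma/\Lambda}$.*

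*Proof.* (a) Scan the nodes downward from $v$. Let $Z_j=1+(m-1)k_j$, where $k_j$ counts the ancestors of $v$ in $[j,v]$. At most $Z_j$ of their links have parents below $j$, so $j-1$ is an ancestor with conditional probability at most $\psi_{j-1}Z_j$.

Thus $Z_j/G(j-1,v-1)$ is a supermartingale started at $m$. Stop it when it exceeds $\log^2n$. Its martingale part has increments at most $m$. Its total conditional variance is $O(\log^2n)$, because $\sum_j(m-1)\psi_j/G(j-1,v-1)\le1$ by telescoping. By Freedman's inequality, w.o.p. it is never stopped. Now apply (1). For the last assertion take $\sigma=n^\nu$.

(b) and (d). Let $q_j$ be the $\mu_j$-measure of the set in (d). Then
$$q_j=(1-\psi_j)q_{j-1}+\psi_jI_j,$$
where the indicator $I_j$ has conditional mean $1-(1-q_{j-1})^m\in[mq_{j-1}-m^2q_{j-1}^2,\,mq_{j-1}]$. So $q_j/G(\sigma,j)=q_\sigma+M_j-\Delta_j$, with $M$ a martingale and $\Delta$ nondecreasing, both starting at zero.

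Take any $A\ge q_\sigma$ and stop when this process exceeds $2A$. Then $M$ has increments $\lesssim1/\sigma$ and total conditional variance at most $2mA\sum_{j>\sigma}\psi_j^2\lesssim A/\sigma$. Except with probability $2e^{-A\sigma/\Lambda}$, we have $|M|\le A/4$ throughout, and the process is never stopped.

For (d), take $A=q_\sigma$ and note that $\Delta_s\le4m^2A^2G(\sigma,s)\sum_j\psi_j\le A/4$. For the first part of (b), take $\sigma=u$, $U=\{u\}$ and $A=\lambda/u$. The second part follows from Freedman's inequality, since $j$ joins $D(u)$ with conditional probability at most $m\mu_{j-1}(D(u))$.

(c) By (1), the interval $(\sigma/2,\sigma]$ contains disjoint sets of total $\mu_\sigma$-measure $\Omega(1)$, each of measure between $\lambda/\sigma$ and $2\lambda/\sigma$. Sum (d) over these sets. $\square$

All lower bounds examine a block of the adjacency matrix whose *rows* are young nodes and whose *columns* are old nodes. In the next two lemmas, $s$ and $\sigma$ lie in $[n^{\nu+\varepsilon},n^{1-\varepsilon}]$ for some fixed $\varepsilon>0$.

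**Lemma 2 (Rows).** *Let $Y=(n/s)^\beta$ and expose the graph above $s$. W.o.p. there are nodes $v_1,\dots,v_R>s$, with $R\gtrsim s/Y$, such that each $v_i$ has $\gtrsim Y$ exits at level $s$ that are not exits of $v_1,\dots,v_{i-1}$. We call these exits* fresh.

*Proof.* By Lemma 1(c), $\mathbb E_{\mu_n}X_s\ge Y/\Lambda$. Greedily choose nodes with at least $Y/(3\Lambda)$ fresh exits for as long as possible, and let $F$ be the set of all their exits. Every node now has fewer than $Y/(3\Lambda)$ exits outside $F$, so a node drawn from $\mu_n$ has on average $\gtrsim Y$ exits in $F$.

By Lemma 1(b), each link of $F$ is an exit of a set of nodes of measure $\lesssim Y/s$. So $|F|\gtrsim s$, and Lemma 1(a) gives $R\gtrsim s/Y$. $\square$

**Lemma 3 (Columns).** *Let $N=(n/\sigma)^\beta$. Using the graph on $[\sigma]$ and independent coins, one can choose a set $C\subseteq[\sigma]$ of $N$ nodes such that w.o.p.:*

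*(i) $p_u:=\mu_\sigma(D(u))\approx1/N$ for all $u\in C$;*

*(ii) every $z\le\sigma$ has $\lesssim1$ ancestors in $C$;*

*(iii) every node has at most $N/2$ ancestors in $C$.*

*In particular, $\mu_\sigma(D(H))\approx|H|/N$ for every $H\subseteq C$.*

*Proof.* Put $t=\lambda n^\nu$, so that $(n/t)^\beta=t/\lambda^{1+\beta}$, and put $q=(\sigma/t)^\beta/t=1/(\lambda^{1+\beta}N)$. For $u\in(t/2,t]$, Lemma 1 gives $p_u\le\Lambda q$ and $\sum_up_u\ge tq/\Lambda$, with $\Lambda$ independent of $\lambda$. So at least $t/(2\Lambda^2)$ of these nodes have $p_u\ge q/(2\Lambda)$. Call them *eligible*, and choose $C$ uniformly among them.

By Lemma 1(a), the expected number of ancestors in $C$ is $\lesssim Nq$ for a node $z\le\sigma$. For an arbitrary node it is at most $2\Lambda^3N/\lambda^{1+\beta}\le N/4$. Chernoff bounds give (ii) and (iii). $\square$

## B Proof: Boxes Attain the Exponent $\alpha$

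**Lemma 4.** *W.h.p. there are sets $\mathrm{In}(u),\mathrm{Out}(v)$ of size $\lesssim n^\alpha$ that intersect exactly when $u$ is an ancestor of $v$.*

*Proof.* Let $s$ be the least power of two above $n^{2\alpha}$, so that $(n/s)^\beta\le n^\alpha$. Let $\ell=\lambda n^\alpha$. Define:

- $\mathrm{In}(u)$ consists of the $\ell$ smallest nodes of $D(u)$, or all of them if there are fewer.
- $A_\sigma(z)$ consists of $z$ and the parents of all its ancestors above $\sigma$.
- $S_\sigma(v)$ consists of the parents of the first $\ell$ exits of $v$ at level $\sigma$, in a fixed ordering of all links. If $v\le\sigma$, it is $\{v\}$.

Set
$$\mathrm{Out}(v)=A_s(v)\cup\bigcup_{\sigma=2,4,8,\dots,s}\ \bigcup_{z\in S_\sigma(v)}A_{\sigma/2}(z).$$
Lemma 1(a) bounds its size. A common element of $\mathrm{In}(u)$ and $\mathrm{Out}(v)$ clearly certifies ancestry.

Conversely, let $u$ be an ancestor of $v$. Since $v\in\mathrm{Out}(v)$, we may assume $v\notin\mathrm{In}(u)$. Then $\mathrm{In}(u)=D(u)\cap[r]$ has $\ell$ elements, where $r=\max\mathrm{In}(u)<v$. On a path from $v$ to $u$, the first node $z\le r$ lies in $\mathrm{In}(u)$.

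If $r\ge s$, then $z\in A_s(v)$. Otherwise take the power of two $\sigma$ with $\sigma/2<r\le\sigma$. If $X_\sigma(v)\le\ell$, the path meets $[\sigma]$ first at some $z'\in S_\sigma(v)$, and $z\in A_{\sigma/2}(z')$.

In the remaining case, $S_\sigma(v)$ consists of $\ell$ independent samples from $\mu_\sigma$, independent of the graph on $[\sigma]$. We claim that $\mu_\sigma(\mathrm{In}(u))\gtrsim\ell/\sigma$. The samples then miss $\mathrm{In}(u)$ with probability at most $e^{-\ell^2/(\Lambda s)}$, which permits a union bound over $u,v,\sigma$.

To prove the claim, do not condition on $\psi$. Whether $j\in D(u)$ is decided before $\psi_j$ is drawn, and $\Pr(\psi_j\ge c'/j)\ge1/2$ for a constant $c'>0$. So w.o.p. at least a third of the elements $j$ of each full set $\mathrm{In}(u)$ have $\psi_j\ge c'/j$. By (1), each has $\mu_\sigma(j)\gtrsim j^{-1}(j/\sigma)^\theta\ge1/\sigma$. $\square$

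*Proof of Theorem 1(a).* The expected number of paths with $k$ links is at most $n(m\sum_j\psi_j)^k/k!$. So w.h.p. the nodes split into $h\lesssim1$ layers $L_1,\dots,L_h$, with all edges going from lower to higher layers.

Hash the nodes at random into $n^\alpha$ buckets, so that each set from Lemma 4 has $\lesssim1$ elements per bucket. Within each bucket, compare every position of $\mathrm{In}(u)$ with every position of $\mathrm{Out}(v)$, padding the two lists with $0$ and $n+1$ respectively. This gives $q\lesssim n^\alpha$ pairs of functions $x_r,y_r:[n]\to\{0,\dots,n+1\}$ such that $u$ is an ancestor of $v$ exactly when $x_r(u)=y_r(v)$ for some $r$.

Let $M$ be the least power of two above $nh^2q$, and let $H=M^{n+2}$. For each $a<b$ and each $r$, use four dimensions. Writing $x=x_r(u)$ and $y=y_r(v)$, assign
$$u\in L_a:\quad[0,M^x]\times[0,M^{-x}]\times[-H,M^x]\times[-H,M^{-x}],$$
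$$v\in L_b:\quad[0,M^y]\times[0,M^{-y}]\times[-M^y,H]\times[-M^{-y},H],$$
and give all other nodes $[-H,H]^4$. Both displayed boxes have volume $(1+O(1/M))H^2$. Their intersection has volume
$$M^{-|x-y|}(M^x+M^y)(M^{-x}+M^{-y})=(1+M^{-|x-y|})^2,$$
which is $4$ if $x=y$ and $1+O(1/M)$ otherwise.

Add two further kinds of dimension.

- For each $a<b$, give $L_a$ the interval $[-1,\delta_{ab}]$, give $L_b$ the interval $[0,1]$, and give all other nodes $[-1,1]$. Here $\delta_{ab}\le1/M$ is chosen below.
- For each $a$, give $u\in L_a$ the interval $[u-1,u]$, and give all other nodes $[0,M]$. This forces $P(u\mid v)=0$ within a layer.

Let $u\in L_a$ and $v\in L_b$ with $a<b$. In every group of dimensions not indexed by $(a,b)$, one of the two nodes has the full box. Such a group contributes a power of two depending only on the layers, up to a factor $1+O(1/M)$. Therefore
$$P(u\mid v)=(1+o(1))\,\kappa_{ab}\,\delta_{ab}\,4^{\#\{r\,:\,x_r(u)=y_r(v)\}},$$
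where $\kappa_{ab}\le1$ is a power of two independent of the $\delta$'s.

Put $\kappa=\min_{a<b}\kappa_{ab}/M$ and $\delta_{ab}=\kappa/\kappa_{ab}$. Add a last dimension in which $L_a$ has the interval $[0,\kappa^a]$. It leaves $P(u\mid v)$ unchanged and forces $P(v\mid u)\le\kappa$. The threshold $\tau=2\kappa$ now yields exactly $T_n$.

The dimension is $O(h^2q)$. Every endpoint is an integer of magnitude at most $M$, or is $\pm2^e$ with $|e|\le n^{O(1)}$. $\square$

## C Proof: No Model Does Better

*Proof of Theorem 1(b).* Apply Lemmas 2 and 3 with $\sigma=s=n^{2\alpha}$, so that $N=Y=n^\alpha$ and $R\gtrsim n^\alpha$. Condition on the graph on $[s]$, on $C$, and on the exposure above $s$.

Fix a zero-one matrix on these rows and columns with at most $N/2$ ones per row. The descendants of the zero columns of a row have $\mu_s$-measure $\gtrsim1$. For $T_n$ to induce this matrix, every fresh exit of that row must miss them. So the matrix occurs with probability at most $e^{-RN/\Lambda}$.

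By Lemma 3(iii), only such matrices matter. The model offers at most $2^{b(R+N)}$ of them, and a union bound finishes the proof. $\square$

## D Proof: Containment

*Proof of Theorem 3.* The upper bound follows [13]. Let $k\lesssim n^\nu$ bound the number of ancestors. Put each node in a set $U$ independently with probability $1/k$, and use the indicator of $D(U)$ as a coordinate. This respects all edges and refutes each non-edge with probability $\Omega(1/k)$. So $O(k\log n)$ coordinates suffice.

For the lower bound, each representation in the theorem decides pairs $u<v$ by a conjunction of conditions $f_i(u)\le f'_i(v)$, with at most two conditions per dimension. Suppose there are $d$ conditions.

For small $\varepsilon>0$, take columns at level $\sigma=n^{\nu+\varepsilon}$ and rows at level $s=n^{1-\varepsilon}$. Then $N=n^{\nu-\beta\varepsilon}$, $Y=n^{\beta\varepsilon}$ and $R\ge N$. Let $k$ be a large polylog.

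For each $k$-set $H\subseteq C$, apply Lemma 1(d) to $D(H)\cap[\sigma]$. It gives $\mu_s(D(H))\gtrsim k/Y$, except with probability $2e^{-k\sigma/(\Lambda N)}$. Since $\sigma/N=n^{\Omega(1)}$, this holds w.h.p. for all $H$ at once.

The fresh exits of a row then all miss $D(H)$ with probability at most $e^{-k/\Lambda}\le n^{-3}$, independently across rows. There are at most $n^{2k}$ choices of $H$ and of $k$ rows. So w.h.p., for every $H$, fewer than $k$ rows have no ancestor in $H$.

Let $H_i$ consist of the $k$ columns with the largest values of $f_i$. If $dk<N/2$, some row $v$ has an ancestor in every $H_i$. Every column outside $\bigcup_iH_i$ then satisfies all conditions with $v$, contradicting Lemma 3(iii). Hence $d\gtrsim n^{\nu-\beta\varepsilon}$. $\square$

## E Proof: The F1 Plateau

*Proof of Theorem 4.* We may assume $\varepsilon<\alpha$. Add all one-dimensional box graphs to the model, which keeps its size $b=O(n^{\alpha-\varepsilon})$. Let $s=n^{2\alpha}$, $U=[n^{\nu-\delta},n^{\nu+\delta}]$ and $Q=(s,n]$, where $\delta>0$ is sufficiently small in terms of $\varepsilon,m,c$.

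By (1), a set of $\mu_n$-measure $\gtrsim1$ has $\gtrsim n$ elements: the nodes below $n/\lambda$ have total measure $\lesssim\lambda^{-\theta}$, and each other node has measure $\lesssim\lambda/n$. Lemma 1(a,c) therefore shows that $\gtrsim n$ nodes have $\gtrsim n^\nu$ ancestors, and that $\gtrsim n$ nodes have $X_s\gtrsim n^\alpha$. In particular, $|T_n|\approx n^{1+\nu}$. By Lemma 1(a), only an $n^{-\Omega(1)}$ fraction of $T_n$ lies outside $U\times Q$.

Condition on the graph on $[s]$ and the exposure above $s$. With $p_u=\mu_s(D(u))$, the edge indicator $T(u,v)$ has mean $p(u,v)=1-(1-p_u)^{X_s(v)}$. We claim that
$$\mathbb E\max_S\Big|\sum_{S\cap(U\times Q)}(T-p)\Big|\lesssim n^{-\varepsilon/5}|U||Q|. \tag{2}$$

By Jensen's inequality, it suffices to prove the same bound for uniformly random subsets $U'\subset U$ and $Q'\subset Q$ of size $a=n^{\alpha-\varepsilon/2}$. Call an exit *shared* if it belongs to two nodes of $Q'$. Call a node $z\le s$ *shared* if it has two ancestors in $U'$. Let $T'(u,v)\le T(u,v)$ indicate that an unshared exit of $v$ has an unshared parent in $D(u)$.

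Lemma 1(a,b) gives $p_uX_s(v)\le n^{O(\delta)}$. It also shows that each exit belongs to a fraction $\lesssim n^{-\alpha}$ of $Q$, and that each $z\le s$ descends from a fraction at most $n^{-\alpha+O(\delta)}$ of $U$. So the expected average of $T-T'$ over $U'\times Q'$ is at most $n^{-\varepsilon/2+O(\delta)}$.

Given $U'$ and $Q'$, the rows of $T'$ are independent. Within a row, the entries record which of several disjoint bins receive a ball. They are negatively associated, so Hoeffding's bound applies [10]. A fixed partial sum of $T'-\mathbb ET'$ thus exceeds $n^{-\varepsilon/5}a^2$ in absolute value with probability at most $2\exp(-2n^{-2\varepsilon/5}a^2)$. A union bound over the $2^{2ab}$ patterns proves (2).

By (2) and Markov's inequality, w.h.p. every $S$ in the model satisfies
$$\mathrm{F1}(S)\le\frac{2\sum_{S_0}p}{|S_0|+|T_n|}+n^{-\Omega(1)},\qquad S_0=S\cap(U\times Q),$$
and the two sides agree up to $n^{-\Omega(1)}$ when $S=S_0$. The fraction is maximized by a superlevel set of $p$, which has the form $S^*=\{(u,v):X_s(v)>f(u)\}$.

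This set has a one-dimensional box embedding. Take the values $f(u)$ finite, distinct and non-integral, and give the nodes of $U$ long intervals of equal length starting at $f(u)$. Give the nodes $v\in Q$ tiny disjoint intervals near $X_s(v)$, isolate all other nodes, and take $\tau$ close to 1. This proves the first inequality.

For the second, pair the eligible nodes of Lemma 3, at $\sigma=s$, with the nodes having $X_s\gtrsim n^\alpha$. This gives $\gtrsim|T_n|$ pairs with $1/\Lambda\le p\le1/2$. Applying (2) to $S$ and to $U\times Q$ gives $|S\triangle T_n|\gtrsim|T_n|$, and hence $1-\mathrm{F1}(S)\gtrsim1$. $\square$

## F Proof: Vectors Need Polynomially More Dimensions

Let $\omega=2$ for Theorem 2(a) and $\omega=3$ for Theorem 2(b). Fix $x\in(\alpha,\gamma_\omega)$. Since $x<\gamma_\omega<\nu$, we can choose $y$ with
$$x/\alpha-1<y<\min\{x,\ \nu(1-\omega x)\}.$$
Take columns $C$ at level $\sigma=n^{1-x/\beta}$ and rows at level $s=n^{1-y/\beta}$. Then $N=n^x$ and $Y=n^y$. With $K=N/Y=(s/\sigma)^\beta$ and $\rho=y+1-x/\alpha>0$, we have
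$$NK/\sigma=n^{-\rho},\qquad R\ge N^\omega n^{\Omega(1)}. \tag{3}$$

A row is a union of about $Y$ independent ancestor sets drawn from $\mu_s$. We first show that one such set looks random in every direction. We then show that a fixed subspace rarely realizes the union.

### F.1 One ancestor set

**Lemma 5.** *W.o.p. there are a set $C'\subseteq C$ of size $(1-o(1))N$ and vectors $\xi(z)\in\mathbb Z_{\ge0}^C$ and $g(z)\in\mathbb R^C$, for $z\le s$, with the following properties. The support of $\xi(z)$ is the set of ancestors of $z$ in $C$. For $z\sim\mu_s$ and every unit vector $a$:*

*(P1) $\|\xi\|_1\lesssim K$ and $\mathbb Eg=0$. For $u\in C'$, $|\xi_u-g_u|\lesssim1/Y$ and $\mathbb E\xi_u\gtrsim1/Y$.*

*(P2) $\mathbb E\langle a,g\rangle^2\lesssim1/Y$.*

*(P3) $\Pr(|\langle a,g\rangle|\ge t)\lesssim n^{-\rho/2}/(Nt^2)$ for all $t$ above some polylog.*

*Proof.* Choose a constant integer $h$ with $W:=n^{(1+3\beta)/h}\le n^{\rho/2}$. Put $\sigma_j=\sigma(s/\sigma)^{j/h}$ and $K_j=K^{j/h}$.

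For $z\le\sigma$, let $\xi_0(z)$ be the indicator of its ancestors in $C$, and let $g_0(z)=\xi_0(z)-p$, where $p=(p_u)_{u\in C}$. For $z\le\sigma_j$, let $E_j(z)$ list, with multiplicity, the parents of its exits at level $\sigma_{j-1}$. If $z\le\sigma_{j-1}$, the list is just $z$. Its length is $\lesssim K_1$. Define
$$\xi_j(z)=\sum_{z'\in E_j(z)}\xi_{j-1}(z'),\quad \hat g_j(z)=\sum_{z'\in E_j(z)}g_{j-1}(z'),\quad e_j=\mathbb E_{\mu_{\sigma_j}}\hat g_j,\quad g_j=\hat g_j-e_j.$$
We prove by induction that w.o.p., under $\mu_{\sigma_j}$, for all unit $a$ and all $t$ above a polylog,
$$\max_z\|g_j(z)\|^2\lesssim K_j,\qquad \mathbb E\langle a,g_j\rangle^2\lesssim\frac{K_j}N,\qquad \Pr(|\langle a,g_j\rangle|\ge t)\lesssim\frac{WK_j}{\sigma t^2}. \tag{4}$$

For $j=0$, Lemma 3 shows that $\|g_0\|\lesssim1$ and that the row sums of $\mathbb E\xi_0\xi_0^\top$ are $\lesssim1/N$. This gives (4).

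For the inductive step, condition on $C$ and the graph on $[\sigma_{j-1}]$, and expose the graph above $\sigma_{j-1}$. We first prove (4) for $\hat g_j$. Nodes $z\le\sigma_{j-1}$ are covered by induction. For each other node, $\hat g_j(z)$ is a sum of $\lesssim K_1$ independent copies of the centered vector $g_{j-1}$.

*A single node.* We always have $\|\hat g_j(z)\|^2\le B$ for some $B\lesssim K_1K_j$. The bounded differences inequality improves this to $\lesssim K_j$ w.o.p. For a fixed unit $a$, the variance of $\langle a,\hat g_j(z)\rangle$ is $\lesssim K_j/N\le1$.

Truncate the summands of this inner product at $t/\log^2n$. This shifts the mean by $\lesssim1/t$, and Bernstein's inequality makes the tail of the truncated sum negligible. Bounding the chance of a truncation by induction gives
$$\Pr(|\langle a,\hat g_j(z)\rangle|\ge t)\lesssim WK_j/(\sigma t^2). \tag{5}$$

*Independent classes.* By Lemma 1(a,b), each node of $(\sigma_{j-1},\sigma_j]$ shares an exit with $\lesssim n^{(1+2\beta)/h}$ others. So these nodes split into $\chi\lesssim n^{(1+2\beta)/h}$ classes, within each of which the vectors $\hat g_j(z)$ are independent. Each node has measure $\lesssim1/\sigma$, and $\chi B\lesssim WK_j$. Applying matrix Chernoff in each class and summing gives, for all unit $a$,
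$$\mathbb E\langle a,\hat g_j\rangle^2\lesssim K_j/N+\chi B/\sigma\lesssim K_j/N.$$

*All directions at once.* Fix a class and a power of two $t\le\sqrt B$. Given a unit vector $a$, start from $a'=0$. While some node of the class has $|\langle a-a',\hat g_j(z)\rangle|>t/2$, add $\pm\frac t{2B}\hat g_j(z)$ to $a'$, using the sign of that inner product. Each step lowers $\|a-a'\|^2$ by at least $t^2/(4B)$.

So the final $a'$ has norm at most 2 and is specified by a signed list of at most $k=4B/t^2$ nodes. Every node of the class with $|\langle a,\hat g_j(z)\rangle|\ge t$ has $|\langle a',\hat g_j(z)\rangle|\ge t/2$.

There are at most $(2n+1)^k$ lists. For each one, condition on the listed vectors and, if $\|a'\|\le2$, apply (5) and a Chernoff bound to the other nodes. A union bound shows that w.o.p., for every $a$, the nodes of the class with $|\langle a,\hat g_j(z)\rangle|\ge t$ have measure
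$$\lesssim\mu_{\sigma_j}(\text{class})\cdot\frac{WK_j}{\sigma t^2}+\frac k\sigma.$$
Summing over the classes gives the tail bound in (4). Finally, the second-moment bound gives $\|e_j\|^2\lesssim K_j/N$, so subtracting $e_j$ preserves (4).

*Conclusion.* Put $\xi=\xi_h$ and $g=g_h$. Then (3) and (4) give (P2) and (P3). Unrolling the recursion gives
$$\xi(z)-g(z)=k_0(z)\,p+\sum_{j=1}^hk_j(z)\,e_j,$$
where $k_j(z)\lesssim K/K_j$ counts the terms at level $j$. Each exit of $z$ at level $\sigma$ produces at least one term at level 0. So $k_0(z)\ge X_\sigma(z)$, and Lemma 1(c) gives $\mathbb Ek_0\gtrsim K$.

Let $C'$ consist of the columns with $|(e_j)_u|\le K_j/(NK_1^{1/4})$ for all $j\ge1$. The bound on $\|e_j\|^2$ shows that this omits $\lesssim N/\sqrt{K_1}$ columns. On $C'$, the sum over $j\ge1$ has magnitude $\lesssim K_1^{-1/4}/Y$. Together with $p_u\approx1/N$ and $\|\xi\|_1\lesssim k_0$, this proves (P1). $\square$

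### F.2 Reweighting

Let $\mathcal V\subseteq\mathbb R^I$ have dimension $d$. Call it *generic* if every $d$ rows of a basis matrix are independent. Given positive weights $w$ on an *active set* $J\subseteq I$, and zero weights elsewhere, let $\Pi$ be the orthogonal projection onto $\{(w_uv_u)_{u\in I}:v\in\mathcal V\}$. Part (a) below is essentially from [9].

**Lemma 6.** *Let $\mathcal V$ be generic.*

*(a) If $|J|>d/\delta$, the weights can be decreased, while staying positive, so that $\Pi_{uu}\le\delta$ for all $u$, with equality wherever the weight changed.*

*(b) Suppose $\Pi_{uu}\le\delta$ for all $u$, and let $Z\subseteq J$ satisfy $|J\setminus Z|>d/\delta$. There are weights on $J\setminus Z$ whose projection $\Pi'$ has $\Pi'_{uu}\le2\delta$ and $\|\Pi'-\Pi\|_F^2\le4|Z|$.*

*Proof.* (a) Let $a_u$ be the rows of a basis matrix. Over $t\in(-\infty,0]^J$, minimize
$$\log\det\Big(\sum_ue^{t_u}w_u^2a_ua_u^\top\Big)-\delta\sum_ut_u.$$
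By Cauchy–Binet and genericity, this is at least $(\delta-d/|J|)\|t\|_1$ minus a constant, so a minimizer exists. The partial derivative in $t_u$ is $\Pi_{uu}-\delta$, computed for the weights $e^{t_u/2}w_u$. The optimality conditions give the claim.

(b) Deactivate $Z$ and apply (a) with $2\delta$. Let $Z'$ be the set of coordinates it changes. Outside $Z\cup Z'$ the diagonal entries can only increase, and the trace remains $d$. Hence $2\delta|Z'|\le\delta(|Z|+|Z'|)$, so $|Z'|\le|Z|$. The two ranges share their vectors that vanish on $Z\cup Z'$. These form a subspace of codimension at most $2|Z|$ in each, which gives the Frobenius bound. $\square$

### F.3 Unions of ancestor sets

Say that a node *covers* its ancestors. Say that $\mathcal V$ *realizes* a set if some vector of $\mathcal V$ is positive on that set and negative elsewhere.

**Lemma 7.** *Assume (P1)–(P3). For every sufficiently large polylog $\lambda$ there is a polylog $\lambda'$ with the following property. Fix $I\subseteq C'$ with $|I|\ge N/3$, and a subspace $\mathcal V\subseteq\mathbb R^I$ of dimension at most $N/\lambda'$. Then $\mathcal V$ realizes the subset of $I$ covered by $Y/\lambda$ independent samples from $\mu_s$ with probability $o(1)$, uniformly in $I$ and $\mathcal V$.*

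*Proof.* A small perturbation of $\mathcal V$ still realizes every set that $\mathcal V$ does, so assume $\mathcal V$ is generic. Restrict all vectors to $I$. We will construct a vector that has the sign pattern of the covered set on an active set $J$ and is orthogonal to a reweighting of $\mathcal V$.

Put $b=\xi-g$. Fix $\Lambda$ with $|b_u|\le\Lambda/Y$ and $\mathbb Eb_u\ge1/(\Lambda Y)$, and assume $\lambda\ge4\Lambda$. Set
$$\eta=\frac1{10\Lambda\lambda},\qquad\zeta=\frac\eta{\log^2n},\qquad\delta=\frac8{\lambda'},\qquad r^*=\lceil2/\rho\rceil.$$
By Lemma 6(a), there are weights on $I$ whose projection $\Pi_0$ has diagonal at most $\delta$. Put $\Pi_{-1}=0$.

*Removing exceptional samples.* For $r=0,\dots,r^*$, do the following.

1. Put $B_r=\Pi_r-\Pi_{r-1}$. Let $\mathcal N_r$ be the set of nodes $z$, outside all earlier sets $\mathcal N_i$, with $\|B_rg(z)\|_\infty>\zeta$.
2. Reveal the samples that lie in $\mathcal N_r$.
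3. Let $Z_r$ consist of the active columns $u$ that these samples cover, or that satisfy $\mathbb E[\xi_u\mathbf 1_{\mathcal N_r}]>\zeta/Y$.
4. Deactivate $Z_r$ using Lemma 6(b), obtaining $\Pi_{r+1}$ with diagonal at most $2^{r+1}\delta$. Abort if fewer than $N/4$ active columns would remain.

The rows of $B_r$ have norm $O(\sqrt\delta)$. For large $\lambda'$, we may apply (P3) to each row and sum, which gives
$$\mu_s(\mathcal N_r)\lesssim n^{-\rho/2}\|B_r\|_F^2/N\le n^{-\rho/2}.$$
Given the history, the unrevealed samples are independent, with law $\mu_s$ conditioned to avoid the sets already examined. Since $\|\xi\|_1\lesssim K$ and $YK=N$,
$$\mathbb E\big[|Z_r|\ \big|\ \text{history}\big]\lesssim N\mu_s(\mathcal N_r)\lesssim n^{-\rho/2}\|B_r\|_F^2.$$

Now $\|B_0\|_F^2\le N$ and $\|B_{r+1}\|_F^2\le4|Z_r|$. Taking later sets $Z_r$ to be empty after an abort, we get $\mathbb E|Z_r|\lesssim Nn^{-(r+1)\rho/2}$. So w.h.p. the procedure does not abort, $Z_{r^*}$ is empty, and at least half of the samples remain unrevealed.

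*The certificate.* Condition on such a history. Let $\Pi=\Pi_{r^*}$, with active set $J$ and weights $w$. No revealed sample covers a column of $J$.

Each unrevealed sample $z$ has $\|\Pi g(z)\|_\infty\le(r^*+1)\zeta$. Let $\bar g$ be the conditional mean of $g(z)$. Since $\mathbb Eg=0$, step 3 and (P1) give $|\bar g_u|=O(\zeta/Y)$ for $u\in J$. Summing over the unrevealed samples, define
$$f=\sum_z(g(z)-\bar g),\qquad\text{so that}\qquad f_u=\sum_z\xi_u(z)-\sum_zb_u(z)+O(\zeta)\quad(u\in J).$$

There are $n^{\Omega(1)}$ samples, so Hoeffding's inequality gives $3\eta\le\sum_zb_u(z)\le1/4$ w.o.p. Each coordinate of $\Pi f$ is a sum of independent centered terms of size $O(\zeta)$. By (P2), its variance is $\lesssim\delta$. For large $\lambda'$, Bernstein's inequality gives $\|\Pi f\|_\infty\le\eta$ w.o.p.

Hence $f-\Pi f$ is positive on the covered columns of $J$ and negative on the other columns of $J$. It is orthogonal to $(w_uv_u)_u$ for every $v\in\mathcal V$. If $v$ realized the covered set, that inner product would be positive. $\square$

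### F.4 Completing the proof

*Proof of Theorem 2.* Condition on the graph on $[s]$, on $C$, and on the exposure above $s$. Choose $\lambda$ in Lemma 7 so large that every row has at least $Y/\lambda$ fresh exits.

Fix $\mathcal V\subseteq\mathbb R^C$ of dimension at most $N/\lambda'$. Call a row *good* if it covers at most $N/2$ columns and $\mathcal V$ realizes the set it covers.

For row $v_i$, condition on the parents of all exits of $v_1,\dots,v_i$, except for $Y/\lambda$ fresh exits of $v_i$. If $v_i$ already covers more than $N/2$ columns, it is not good. Otherwise apply Lemma 7 to the columns of $C'$ that it does not yet cover. In either case, $v_i$ is good with conditional probability at most $1/2$. So all rows are good with probability at most $2^{-R}$.

Now consider a correct vector embedding with $d+1\le N/\lambda'$. Let $\mathcal V$ be spanned by the coordinates of $\phi$ on $C$ together with the constant vector. Raising $\tau$ slightly makes all comparisons strict, so by Lemma 3(iii) all rows are good for $\mathcal V$. It remains to count subspaces.

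- In case (a), there are at most $2^{N^2n^{o(1)}}$ choices of $\phi$ on $C$.
- In case (b), perturb $\mathcal V$ to be generic. The sets it realizes are determined by the signs of the maximal minors of a basis matrix [3]. These are at most $2^N$ polynomials of degree at most $N$ in at most $N^2$ variables. Warren's bound leaves $2^{O(N^3)}$ cases.

By (3), the union bound is $o(1)$ in both cases. Thus w.h.p. $d\gtrsim n^x$, for every fixed $x<\gamma_\omega$. $\square$
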